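# What Does It Cost to Forget Mistakes? A Quantitative Analysis of Memoryless CEGIS

Claude

*Autonomous unpublished manuscript*

## Abstract

In Jha and Seshia's model of counterexample-guided inductive synthesis (CEGIS), the engine carries nothing between iterations except its current candidate program. We ask how many additional counterexamples this forgetting costs, and whether the answer depends on the kind of counterexample.

Consider a space of $N$ programs, of Littlestone dimension $\ell$, on which an engine with unlimited memory needs $d$ counterexamples. With arbitrary counterexamples, every deterministic memoryless engine may need $\Omega(N)$ of them even when $d=2$. Randomization removes all dependence on $N$: some memoryless engine always needs at most $(\ell+1)(d+1)^{\ell}$ in expectation. We prove a worst-case lower bound of $(d/\ell)^{\Omega(\ell)}$, so the cost is $d^{\Theta(\ell)}$ when $\ell\le d^{1-\varepsilon}$. It can also be exponential in $d$. With minimal counterexamples under a total order, forgetting costs nothing. When counterexamples are minimized by size, the deterministic cost is bounded in terms of $d$ exactly when the number of inputs of equal size is bounded.

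## 1 Introduction

A CEGIS loop alternates between an engine, which proposes a program from a candidate space, and a verifier, which refutes wrong proposals. Jha and Seshia [11] formalized this loop to ask whether some counterexamples are more useful than others. Their engine computes its next program from its current program and the latest data. It proposes only members of the candidate space, and programs with the same behavior are identified. It therefore cannot hide earlier counterexamples in the text of a program or in a conjecture outside the space.

On a finite space this restriction does not affect termination, since the engine can enumerate the candidates. We ask whether it affects speed. *If few counterexamples suffice for an engine that remembers them, do few suffice for an engine that does not?*

We study this question for two kinds of counterexamples.

- **Arbitrary counterexamples.** The verifier may return any input on which the candidate is wrong.
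- **Minimal counterexamples.** The verifier returns such an input of least size, as in MinCEGIS [11].

Let $N$, $d$ and $\ell$ be as in the abstract. One always has $\ell\le d$. Our results are as follows.

1. With arbitrary counterexamples, a deterministic engine may be no faster than enumeration, up to a constant factor, although $d\le2$ (Theorem 6.1).
2. On every space, some randomized memoryless engine needs at most $(\ell+1)(d+1)^\ell$ arbitrary counterexamples in expectation (Theorem 6.2).
3. An exponential loss is unavoidable. For every prime power $b$ and every $m$, there is a space with $d\le bm+1$ and $\ell\le 2m+1$ on which every randomized memoryless engine needs $\Omega(b^m)$ counterexamples (Theorem 6.4).
4. If at most $\kappa$ inputs have any one size, a deterministic memoryless engine needs at most $(2^\kappa-1)\ell$ minimal counterexamples. For $\kappa=1$, memory saves nothing. If ties are unbounded, both lower bounds return (Theorem 6.8).

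Items 2 and 3 are the main technical contributions. Together, the four results give a sense in which minimal counterexamples are good mistakes: they are mistakes that the engine can afford to forget.

## 2 Motivating Example

Let the inputs be the subsets of $\{1,\dots,n\}$ with one or two elements. The candidates are the zero program $Z$ and the programs $P_1,\dots,P_n$, where $P_u(e)=1$ if and only if $u\in e$.

An engine with memory proposes $Z$. A counterexample $\{u,v\}$ leaves only $P_u$ and $P_v$, which the engine tries in turn. Two counterexamples suffice.

A memoryless engine can also move from $Z$ to $P_u$. But if the verifier then returns $\{u\}$, the engine has lost $v$. It can go back to $Z$, but the verifier can repeat $\{u,v\}$, and a deterministic engine will then repeat its wrong choice.

There are two remedies. The engine can choose between $u$ and $v$ with a coin and return to $Z$ after a failure, which costs three counterexamples in expectation. Alternatively, the verifier can return the least counterexample in an order that lists singletons first, and then one counterexample is enough. We determine how far each remedy extends.

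## 3 Related Work

Jha and Seshia [11, 12] compare verifiers by the spaces on which synthesis converges. Their simulation of minimal counterexamples by arbitrary ones keeps auxiliary tables and queries languages that need not be candidates. They raise the relative speed of CEGIS and MinCEGIS as a question [11], and bound the number of examples from below by the teaching dimension [12]. Our comparison is between engines with and without memory.

Learners that keep only their last conjecture are called iterative or incremental [14]. Jain and Kinber [10] studied them with arbitrary, least and bounded counterexamples, in a setting where conjectures can encode further data. Kleinberg, Mehrotra, Saberi and Velegkas [13] show that a learner remembering only its last guess can fail on three languages when given positive data. These results concern learnability in the limit. Space-bounded learning from random examples [8, 9] restricts stored examples or bits, and does not require the state to be the hypothesis under test.

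With memory, our setting is proper learning from equivalence queries [1, 16]. Littlestone [15] determined its cost when arbitrary conjectures are allowed. Chase and Freitag [7] obtain a proper learner with memory by branching over the small certificates of [3] whenever Littlestone's conjecture lies outside the class. Theorem 6.2 uses a randomized form of that branching. Supplying guessed examples to an optimal learner is also a technique of Bun, Livni and Moran [6]. What we add is a way to reconcile the different histories that lead to the same program.

For learners with memory, random counterexamples are known to help [2]. Braverman, Livni, Mansour, Moran and Nissim [5] obtain $O(\ell)$ expected queries against symmetric verifiers, which include least-counterexample verifiers. Their learner maintains a version space. The tree rank in Theorem 6.8, and the lower bound it gives, come from learning on a known sequence of instances [4]. Our contribution there is the memoryless engine and the treatment of ties.

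We know of no earlier bounds comparing memoryless and unrestricted proper learners in this model.

## 4 Notation

Let $X$ be a finite set of inputs. A *candidate space* $\mathscr P$ is a set of $N$ distinct functions $X\to\{0,1\}$, called programs. The target is a program $T\in\mathscr P$.

We take the language of a program to be its set of input-output traces, $L(P)=\{\langle x,P(x)\rangle : x\in X\}$, which is one of the readings given in [11]. Then $L(P)\subseteq L(T)$ holds only if $P=T$. An element of $L(P)\setminus L(T)$ amounts to an input $x$ with $P(x)\ne T(x)$, and we call this input a *counterexample*.

The engines of [11] also read a trace of positive examples, which may begin with any number of blanks $\bot$. Our engines ignore the trace. Each of our lower bounds concerns a bounded number of iterations, during which the trace can be blank. We therefore omit it.

## 5 Definitions

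**Definition (engines).** A *memoryless engine* consists of an initial program and a map $F:\mathscr P\times X\to\mathscr P$. If its conjecture $P$ receives the counterexample $x$, its next conjecture is $F(P,x)$. A conjecture with no counterexample is kept. A *randomized* engine draws its initial program and each transition from prescribed distributions, using fresh coins each time.

Our lower bounds also allow some extra memory. An *engine with $M$ tags* has state set $\mathscr P\times\{1,\dots,M\}$. It conjectures the first component of its state, and $F$ maps a state and a counterexample to a state. The memoryless case is $M=1$.

**Definition (cost).** The *cost* of an engine is the expected number of counterexamples it receives before first conjecturing the target, maximized over targets and verifiers. A verifier may use the whole past of the run, but not future coins.

**Definition ($d$ and $\ell$).** We write $d=d(\mathscr P)$ for the least cost of a deterministic engine that remembers the whole run and conjectures programs in $\mathscr P$, under arbitrary counterexamples. We write $\ell=\ell(\mathscr P)$ for the same quantity when any function $X\to\{0,1\}$ may be conjectured.

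Clearly $\ell\le d$. The number $\ell$ equals the Littlestone dimension [15], although we use only the definition above.

## 6 Main Results

### 6.1 Deterministic Synthesis Using Arbitrary Counterexamples

We first show that no deterministic engine escapes the difficulty in Section 2.

**Theorem 6.1.** *The space of Section 2 has $N=n+1$ and $d\le2$. Every deterministic engine with $M$ tags has cost at least $n/(3M^2)-1$ on it.*

**Proof.** Suppose an engine has finite cost $c$. The *null run* from a state $\sigma$ is the run in which each conjecture $P_u$ is answered by $\{u\}$, and which ends when $Z$ is conjectured. These answers are legal for a target $P_t$ until $P_t$ is conjectured.

Let $R(\sigma)$ be the set of $u$ such that $P_u$ is among the first $c+1$ conjectures of this run, counting the conjecture of $\sigma$ itself. For each of the $M$ states $z$ that conjecture $Z$, put
$$U_z=\{t : t\in R(F(z,e))\text{ for every two-element set } e\ni t\}.$$

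Let $\sigma_0$ be the initial state. Suppose that some $t$ lies neither in $R(\sigma_0)$ nor in any $U_z$. With target $P_t$, the verifier answers each state $z$ by a pair $e\ni t$ with $t\notin R(F(z,e))$, and gives null answers elsewhere. The first $c+1$ conjectures are then all wrong, a contradiction. So these sets cover $\{1,\dots,n\}$.

Now take distinct $t,u\in U_z$. Both lie in $R(F(z,\{t,u\}))$. If $P_u$ occurs first in that null run, in state $\sigma$, then $t\in R(\sigma)\setminus\{u\}$, and we charge the pair to $u$. There are $M$ states that conjecture $P_u$, so $u$ is charged at most $Mc$ times. Hence $\binom{|U_z|}{2}\le Mc\,|U_z|$, which gives $|U_z|\le 2Mc+1$. Therefore
$$n\le c+1+M(2Mc+1)\le 3M^2(c+1).\qquad\square$$

A deterministic engine thus needs $\frac12\log_2N-O(1)$ extra bits to achieve bounded cost on these spaces.

### 6.2 Randomized Synthesis Using Arbitrary Counterexamples

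With coins, the cost can be bounded in terms of $d$ without any extra bits.

**Theorem 6.2.** *Every candidate space has a randomized memoryless engine of cost at most $(\ell+1)(d+1)^\ell$.*

The idea is to assign to each program one fixed history, which the engine assumes whenever it holds that program. Before moving to a program, the engine guesses whether this assumption will be true of the target. If it is false, then one of the few inputs in the fixed history is itself a counterexample. The engine can guess that input and advance without calling the verifier.

We need the following known fact [3, 7].

**Lemma 6.3.** *For each function $g:X\to\{0,1\}$ outside $\mathscr P$, there is a set of at most $d+1$ inputs on which no program of $\mathscr P$ agrees with $g$.*

**Proof.** Run an optimal engine with memory, and answer each conjecture by an input on which it differs from $g$. Stop once no program agrees with $g$ on the inputs used. If some program still agreed after $d+1$ answers, these would be $d+1$ legal counterexamples for that target. $\square$

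**Proof of Theorem 6.2.**

**The tree.** For each nonempty $V\subseteq\mathscr P$, let $g_V$ be the first conjecture of an engine attaining $\ell(V)$. Whenever the set $V'=\{P\in V:P(x)\ne g_V(x)\}$ is nonempty, $\ell(V')<\ell(V)$. In particular $V'\neq V$. So if all programs in $V$ have the same value at $x$, then $g_V$ has that value.

We define a tree whose nodes are sequences of inputs. The root is the empty sequence, and its set of programs is $\mathscr P$. For a node $w$ with set $V_w$, write $g_w=g_{V_w}$ and
$$V_{wx}=\{P\in V_w:P(x)\ne g_w(x)\}.$$
The sequence $wx$ is a child of $w$ if $V_{wx}\ne\emptyset$. The tree has depth at most $\ell$, and $V_w=\{g_w\}$ for every node of depth $\ell$.

Let $I(w)$ be the set of inputs occurring in $w$. The set $V_w$ is defined by prescribing values on $I(w)$, and $g_w$ takes those values. Hence, for $P\in\mathscr P$,
$$P\in V_w\iff P\text{ agrees with }g_w\text{ on }I(w).\tag{1}$$

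For each program $P$ that equals some $g_w$, fix a deepest such node and call it $\mathrm{home}(P)$. If $g_w\in\mathscr P$, let $Q(w)=I(\mathrm{home}(g_w))$. Otherwise let $Q(w)$ be the set given by Lemma 6.3 for $g_w$.

**The engine.** The procedure $\mathrm{Walk}(w)$ chooses uniformly among the following options:

- for each $x\in Q(w)$ such that $wx$ is a node, continue with $\mathrm{Walk}(wx)$;
- if $g_w\in\mathscr P$, stop and output $g_w$.

There are at most $d+1$ options, since $\ell\le d$. There is at least one, because if $g_w\notin\mathscr P$ then each member of $V_w$ differs from $g_w$ somewhere on $Q(w)$. So the procedure always outputs a program, and that program has a home.

The initial program is $\mathrm{Walk}(\text{root})$. If $\mathrm{home}(P)x$ is a node, then $F(P,x)$ is $\mathrm{Walk}(\mathrm{home}(P)x)$. Otherwise the engine *restarts* with $\mathrm{Walk}(\text{root})$. This engine is memoryless.

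**Progress.** Divide the run into attempts at the restarts. If $\mathrm{Walk}(w)$ outputs $P$, then $\mathrm{home}(P)$ is at least as deep as $w$. Within an attempt, the homes of successive conjectures therefore have strictly increasing depth. An attempt contains at most $\ell+1$ conjectures.

**Success probability.** Call $w$ *true* if $T\in V_w$. We claim that when $\mathrm{Walk}$ is called at a true node $w$ of depth $k$, the current attempt reaches $T$ with probability at least $(d+1)^{k-\ell}$, whatever the past and the verifier.

We use downward induction on $k$. If $k=\ell$, the only option is to output $g_w=T$. Let $k<\ell$.

*Case 1: $T$ differs from $g_w$ at some $x\in Q(w)$.* Then $wx$ is a true node, and moving to it is an option.

*Case 2: $T$ agrees with $g_w$ on $Q(w)$.* Then $g_w\in\mathscr P$ by the choice of $Q(w)$, so stopping is an option. By (1), the node $\mathrm{home}(g_w)$ is true. If the engine stops, either $g_w=T$ or it receives a counterexample $x$. In the second event, $\mathrm{home}(g_w)x$ is a true node of depth greater than $k$, and $\mathrm{Walk}$ is called there.

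In both cases, an option of probability at least $1/(d+1)$ leads to $T$ or to a deeper true node. This proves the claim.

The root is true, so the expected number of attempts is at most $(d+1)^\ell$. Each attempt receives at most $\ell+1$ counterexamples. $\square$

### 6.3 Limits of Randomized Synthesis

The engine above starts again after a wrong guess. We now construct spaces on which essentially nothing better is possible.

**Theorem 6.4.** *Let $b$ be a prime power and let $m,M\ge1$. There is a candidate space with $d\le bm+1$ and $\ell\le2m+1$ on which every randomized engine with $M$ tags has cost at least $b^m/(8M)-1$.*

The target has $m$ coordinates, and the verifier offers $b$ possible values for one coordinate at a time. An engine with memory tries them in turn. A memoryless engine can test a value only by discarding the information it would need to try another.

**The space.** Choose integers $2\le K_1<\dots<K_m<q$, where $q>b$ is a power of $b$. Their sizes are fixed at the end of the proof. For each $j\le m$, select $K_j$ directions in the plane $\mathbb F_q^2$.

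A *$j$-line* is an affine line in one of these directions. A *$j$-block* is a set $\{u+\lambda(v-u):\lambda\in\mathbb F_b\}$, where $u\ne v$ lie on a common $j$-line. A block has $b$ points. Two distinct points of a $j$-line lie in exactly one $j$-block, and that block is contained in the line. Consequently, any two of these lines and blocks are nested or share at most one point.

A *cell* is a product $B=B_1\times\dots\times B_m$ such that

- each $B_j$ is a singleton, a $j$-block or a $j$-line, and
- if $B_j$ is a block, then $B_1,\dots,B_{j-1}$ are singletons.

A nonempty intersection of cells is a cell. A *box* is a cell none of whose factors is a block.

The inputs are the cells. The candidates are the zero program $Z$ and, for each box $A$, the program $P_A$ with $P_A(B)=1$ if and only if $A\subseteq B$. These programs are distinct. We sometimes identify $P_A$ with $A$.

We prove the theorem through two lemmas. The first shows that the space is easy with memory. The second bounds the chance that an engine with tags succeeds between two visits to $Z$.

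**Lemma 6.5.** *This space has $\ell\le2m+1$ and $d\le bm+1$.*

**Proof.** Both engines begin with $Z$. If it is refuted, the target is some $P_A$ and the counterexample is a cell $C\supseteq A$.

To bound $\ell$, conjecture the function that is $1$ exactly on the cells containing $C$. A counterexample $B$ must contain $A$ and not $C$. Replace $C$ by $C\cap B$ and repeat. Each factor can shrink at most twice, so at most $2m$ further counterexamples occur.

To bound $d$, maintain a product $C\supseteq A$ in which each $C_j$ is a $j$-line or a nonempty subset of a $j$-block. Call $j$ *open* if $2\le|C_j|\le b$. We keep the invariant that all factors before an open one are singletons. In particular, at most one index is open.

If no index is open, conjecture the box $U=C$. If $j$ is open, pick $v\in C_j$ and conjecture the box $U$ obtained by replacing $C_j$ with $\{v\}$. A counterexample $B$ is of one of two kinds.

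- $A\subseteq B$ and $U\not\subseteq B$. Replace $C$ by the strictly smaller set $C\cap B$. An index open in $C\cap B$ is open in $C$ or carries a block of $B$, so the invariant is preserved.
- $U\subseteq B$ and $A\not\subseteq B$. Then $A\not\subseteq U$, so some index $j$ is open. The factor $A_j\subseteq C_j$ is a singleton other than $\{v\}$. Delete $v$ from $C_j$.

Give $C_j$ weight $b$ if it is a line, and weight $|C_j|-1$ otherwise. The total weight starts at no more than $bm$, and every counterexample lowers it. $\square$

**The verifier.** Choose $t=(t_1,\dots,t_m)$ uniformly from $(\mathbb F_q^2)^m$, and let the target be the box $\{t\}$. Divide the run into *epochs*. One begins at the start, and a new one begins at each later conjecture of $Z$.

At the beginning of an epoch, independently for each $j$, the verifier draws a uniform $j$-line $\Lambda_j$ through $t_j$, and then a uniform block $H_j$ with $t_j\in H_j\subseteq\Lambda_j$. It forms the cells
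$$G_j=\{t_1\}\times\dots\times\{t_{j-1}\}\times H_j\times\Lambda_{j+1}\times\dots\times\Lambda_m.$$
It answers conjectures as follows.

- $Z$ is answered by $G_1$.
- A box $A$ with $t\notin A$ is answered by $A$. We call this the *null answer*.
- A box $A\ne\{t\}$ with $t\in A$ is answered by $G_j$, where $A_j$ is the first factor that is a line.

Each answer is a counterexample. In the last case, this is because the line $A_j$ is not contained in $H_j$.

The triples $(t_j,H_j,\Lambda_j)$ of an epoch are independent, and each is uniform among the incident point-block-line triples of its coordinate. Put $S_j=\prod_{i<j}(K_i+1)$.

**Lemma 6.6.** *Start an epoch in a fixed state, with $t$ uniform. The target is among its first $h$ conjectures with probability at most $b^{-m}+\eta$, where*
$$\eta=\frac hq+bMh\sum_{j=1}^m S_j\Big(\frac1{K_j}+\frac{K_j}{q-1}\Big).$$

**Proof.** For $j\le m$, consider boxes $A$ with $t_i\in A_i$ for all $i<j$ and $A_i=\Lambda_i$ for all $i>j$. Such a box is *$j$-neutral* if $A_j=\Lambda_j$. It is a *$j$-probe* if $A_j\ne\Lambda_j$ and $A_j$ meets $H_j$.

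For a $j$-probe, $A_j\cap H_j$ is a single point. The probe is *right* if that point is $t_j$, and *wrong* otherwise. For $j<m$, a right $j$-probe is $(j+1)$-neutral.

**An idealized epoch.** Using the same coins as the real epoch, we define a run that begins in stage $1$. An initial $Z$ is answered by $G_1$. In stage $j$ the rules are these.

- A $j$-neutral box gets its real answer, which is $G_i$ for some $i\le j$.
- A wrong $j$-probe ends the run.
- A right $j$-probe moves the run to stage $j+1$. If $j=m$, the run ends. Otherwise the same box is answered as a $(j+1)$-neutral box.
- Any other box is called *stray* and gets the null answer.

The run also ends at a later conjecture of $Z$, or after $h$ conjectures.

Everything up to and including the conjecture of the probe in stage $j$, or up to the end of the run if there is no such probe, is determined by the coins and by
$$t_1,\dots,t_{j-1},\qquad H_1,\dots,H_j,\qquad \Lambda_1,\dots,\Lambda_m.\tag{2}$$
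Given these data, $t_j$ is uniform on $H_j$, and $t_i$ is uniform on $\Lambda_i$ for each $i>j$.

Unless a stray box contains $t$, the real epoch agrees with the idealized one until the latter ends. The box $\{t\}$ is never neutral, and it can be a $j$-probe only for $j=m$. So the real epoch can succeed within $h$ conjectures only if one of the following occurs.

(a) The idealized run reaches stage $m+1$.

(b) A stray box contains $t$.

(c) The idealized run ends at a wrong probe, and continuing from that probe with null answers produces a box containing $t$ within $h$ conjectures and before any $Z$.

**Event (a).** Given the coins and (2), a probe made in stage $j$ is right with probability $1/b$. So (a) has probability at most $b^{-m}$.

**Event (b).** In stage $j$, a box that contains $t$ and has $A_i=\Lambda_i$ for all $i>j$ is neutral or a probe. A stray box can therefore contain $t$ only if $A_i\ne\Lambda_i$ for some $i>j$. For the least such $i$ we have $|A_i\cap\Lambda_i|\le1$. Given the coins and (2), the box thus contains $t$ with probability at most $1/q$. So (b) has probability at most $h/q$.

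**Event (c).** For a box $A$ and a tag, consider the run from that state under null answers, stopped at $Z$. This run is defined without reference to $t$. Let $\nu(A,t)$ be the probability that one of its first $h$ conjectures contains $t$, summed over the $M$ tags. Since the engine uses fresh coins,
$$\Pr[\text{(c)}]\le\sum_{j=1}^m\mathbb E\sum_{A\text{ a wrong }j\text{-probe}}\nu(A,t).\tag{3}$$
Suppose that $A$ is fixed, and that $t$ is random with $\Pr[t_j\in Y]\le\delta$ for every singleton or $j$-line $Y$. Then a union bound gives
$$\mathbb E\,\nu(A,t)\le Mh\delta.\tag{4}$$

Fix $j$, and condition on the triples in all other coordinates. A wrong $j$-probe is specified by its point $v\in H_j\setminus\{t_j\}$ and by its *shape*. The shape records, for each $i\le j$, either that $A_i$ is a singleton or the direction of $A_i$.

We replace the sum over $v$ in (3) by $b-1$ times the expectation over a uniform $v\in H_j\setminus\{t_j\}$. The pair $(v,t_j)$ is then uniform among ordered pairs of distinct points on a common $j$-line.

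*Case 1: $A_j=\{v\}$.* There are $S_j$ such shapes. Fix one and condition on $v$, which fixes $A$. Then $t_j$ is uniform on the $K_j(q-1)$ other points of the $j$-lines through $v$. A $j$-line through $v$ contains $q-1$ of these points, and any other $j$-line contains at most $K_j\le q-1$ of them. So (4) applies with $\delta=1/K_j$.

*Case 2: $A_j$ is the line through $v$ in a direction $\beta$.* There are $S_jK_j$ such shapes. Fix one. It gives a probe only if $\beta$ is not the direction of $\Lambda_j$. Condition on this event and on the line $A_j$, which fixes $A$. Every point off $A_j$ is joined to exactly one point of $A_j$ in each of the other $K_j-1$ directions. So $t_j$ is uniform on the $q^2-q$ points off $A_j$, and (4) applies with $\delta=1/(q-1)$.

Substituting into (3) bounds $\Pr[\text{(c)}]$ by the second term of $\eta$. Adding the three bounds proves the lemma. $\square$

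**Proof of Theorem 6.4.** Lemma 6.5 gives the bounds on $d$ and $\ell$. Let $h=\lfloor b^m/(4M)\rfloor$. We may assume $h\ge1$, since otherwise the claim is trivial. The number $S_j$ depends only on $K_1,\dots,K_{j-1}$. We can therefore choose $K_1,\dots,K_m$ and then $q$, in that order, so large that $\eta\le b^{-m}$.

Let $p_\sigma(t)$ be the probability, given $t$, that an epoch started in state $\sigma$ succeeds within $h$ conjectures. By Lemma 6.6, $\mathbb E\,p_\sigma(t)\le2b^{-m}$ for every fixed $\sigma$.

At most $h$ epochs begin during the first $h$ conjectures of the run. The first begins in a state independent of $t$. Each later one begins in one of the $M$ states $z$ that conjecture $Z$, with fresh lines and blocks. Given $t$ and the past, it succeeds within $h$ conjectures with probability at most $\sum_zp_z(t)$.

The target is therefore among the first $h$ conjectures with probability at most $2hMb^{-m}\le\frac12$. For some $t$, the expected number of counterexamples is at least $h/2\ge b^m/(8M)-1$. $\square$

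Let $W(d,\ell)$ be the supremum of the optimal randomized memoryless cost over all spaces with $d(\mathscr P)\le d$ and $\ell(\mathscr P)\le\ell$.

**Corollary 6.7.** *For $3\le\ell\le d$,*
$$\tfrac18\,(d/\ell)^{\lfloor(\ell-1)/2\rfloor}-1\;\le\;W(d,\ell)\;\le\;(\ell+1)(d+1)^\ell .$$
*Thus, for fixed $\varepsilon>0$ and large $d$, we have $W(d,\ell)=d^{\Theta(\ell)}$ throughout $3\le\ell\le d^{1-\varepsilon}$. For $d\geq4$ we also have*
$$\tfrac18\,3^{\lfloor(d-1)/3\rfloor}-1\;\le\;W(d,d)\;\le\;(d+1)^{d+1}.$$

**Proof.** The upper bounds follow from Theorem 6.2. For the first lower bound, apply Theorem 6.4 with $M=1$ and $m=\lfloor(\ell-1)/2\rfloor$, taking for $b$ the largest power of two not exceeding $(d-1)/m$. Since $(d-1)/m\ge2d/\ell\ge2$, we have $b\ge\max(2,d/\ell)$. For the second, take $b=3$ and $m=\lfloor(d-1)/3\rfloor$. $\square$

### 6.4 Synthesis Using Minimal Counterexamples

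Fix a countable universe of inputs, each with a size in $\mathbb N$, and consider spaces whose input set $X$ is a finite subset of it. The verifier now returns a counterexample of least size, choosing freely among ties. Let $\kappa\le\infty$ be the supremum of the number of inputs of any one size. The parameters $d$ and $\ell$ keep their earlier meanings.

**Theorem 6.8.**

1. *If $\kappa$ is finite, every space has a deterministic memoryless engine of cost at most $(2^\kappa-1)\ell$.*
2. *If $\kappa=1$, this engine is optimal even among deterministic engines with unlimited memory and arbitrary conjectures.*
3. *If $\kappa$ is infinite, Theorems 6.1 and 6.4 hold for minimal counterexamples.*

**Proof.** For part 3, identify the inputs of either construction with inputs of a single size. Every counterexample is then minimal.

For parts 1 and 2, list $X$ in order of nondecreasing size. View programs as bit strings, and form the tree of their prefixes. Give each leaf rank $0$, and give a node with one child the rank of that child. A node whose children have ranks $r_1\ge r_2$ has rank $\max(r_1,r_2+1)$. Let $r$ be the rank of the root.

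At each internal node, call the edge to one child of largest rank *heavy*, and call the other edge, if there is one, *light*. Rank never increases along an edge, and it drops along a light edge. So the path to any program has at most $r$ light edges.

**Lower bound.** A verifier that returns the first disagreement in the list can force $r$ counterexamples from any deterministic engine. It maintains a node such that all its previous answers are correct for every program below that node, starting at the root.

Suppose this node has rank at least $k\ge1$. Descend to a deepest node of rank at least $k$ in its subtree. That node has two children of rank $k-1$. The next conjecture disagrees with at least one of these two prefixes. Move to that child, and return the first input on which the conjecture differs from it.

This can be done $r$ times. Hence $r\le\ell$, and for $\kappa=1$ every deterministic engine has cost at least $r$.

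**The engine.** Order the programs by a depth-first traversal that takes heavy edges first, and start with the first program. Let $F(P,x)$ be the first program after $P$ that agrees with $P$ on all inputs of smaller size than $x$ and differs from $P$ at $x$. If there is none, define $F(P,x)$ arbitrarily.

If $P$ precedes $T$ and $x$ is a minimal counterexample, then $T$ satisfies these conditions. So the conjectures move strictly forward and never pass $T$.

**Counting.** Fix a size $s$. The programs that agree with $T$ on all inputs of size less than $s$ form an interval of the order. Their values on the inputs of size $s$ divide it into at most $2^\kappa$ subintervals.

A conjecture refuted at size $s$ lies in one of the subintervals that do not contain $T$, and its successor lies in a later subinterval. So at most $2^\kappa-1$ counterexamples have size $s$.

If any conjecture is refuted at size $s$, its path leaves the path of $T$ at an input of size $s$. Since the conjecture precedes $T$, the edge taken by $T$ there is light. At most $r$ sizes therefore occur, and the cost is at most $(2^\kappa-1)r$. Together with the lower bound, this proves parts 1 and 2. $\square$

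The radial size $x^2+y^2$ on $\mathbb Z^2$, used in the motivating example of [11], has $\kappa=\infty$, because $4(k+1)$ lattice points have size $5^k$. So does the length of a binary string. For these sizes, minimality alone gives no general protection against forgetting. A fixed rule for breaking ties, known to the engine, gives complete protection.

## 7 Discussion and Conclusion

What it costs to forget a counterexample depends on how the counterexample was chosen. Under a total order, a least counterexample certifies the candidate on all earlier inputs, so the candidate itself holds what the engine needs to know. An arbitrary counterexample gives no such certificate, and a deterministic engine may be reduced to enumeration. Coins always restore a bound independent of the size of the space, but that bound must be exponential in the worst case.

Our results concern finite spaces and count counterexamples only. We make no claim about the time needed to compute $F$. Three questions remain.

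- **Exact growth.** Corollary 6.7 leaves a factor of about two in the exponent for fixed $\ell$. In terms of $d$ alone, it leaves a gap between $2^{\Omega(d)}$ and $2^{O(d\log d)}$.
- **General partial orders.** Theorem 6.8 classifies the orders that come from a size function. We do not know whether every partial order of bounded width admits a deterministic memoryless bound in terms of $d$.
- **History bounded counterexamples.** The third verifier of [11] is silent while the trace is blank. Measuring the cost of forgetting for it requires an assumption on how positive examples arrive.
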